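# Generalized convexity in codimension k for ratios of quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a nonconstant ratio of two quadratic functions on an open convex set where the denominator is positive. For every $k$ we prove that three properties are equivalent: $f$ is quasiconvex along some affine subspace of codimension $k$ through each point; $f$ attains its maximum over every polytope in its domain on a face of dimension at most $k$; $f$ is pseudoconvex on all the fibres of a single linear fractional map into $\mathbb R^k$. The least such $k$ is determined by the inertia of a matrix pencil over the range of $f$, and it is given in closed form for an affine denominator on its halfspace of positivity. On compact convex sets with interior points we also find the exact order in $\varepsilon$ of the number of quasiconvex functions whose minimum approximates $f$ within $\varepsilon$.

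**Keywords** Generalized Convexity, Fractional Programming, Matrix Pencils, Low Rank Nonconvexity

**AMS - 2020 Math. Subj. Class.** 90C26, 90C32, 26B25, 15A22

## 1 Introduction

Ratios of quadratic functions are the objectives of many models in portfolio selection, data fitting and eigenvalue computation. When such a ratio is pseudoconvex, its local minima are global and its maximum over a polytope is attained at a vertex (see [1, 3, 16]). Conditions for pseudoconvexity and quasiconvexity have therefore been sought for quadratic functions [9, 16], for denominators which are affine or squares of affine functions [2, 4, 5], and for Rayleigh quotients on cones [10, 11].

The starting point of this paper is the work of Cambini and Carosi [4]. They consider a quadratic function divided by an affine one, on the halfspace where the latter is positive. They prove that quasiconvexity and pseudoconvexity coincide, and they characterize both by conditions on the coefficients, also obtained in [2]. These conditions allow at most one negative eigenvalue in the numerator, and they give no information on the functions which violate them.

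Our aim is a theorem which covers every inertia, every quadratic denominator and every open convex domain. As in low rank global optimization [13], we ask how many variables must be fixed, after a projective change of coordinates, for the function to become pseudoconvex in the remaining ones. We call this number the nonconvexity rank. The characterization in [4] describes the functions of rank zero in the class treated there.

The main result, Theorem 2, shows that the rank is at most $k$ as soon as each point lies in some affine subspace of codimension $k$ along which the function is quasiconvex. No relation between the subspaces at different points is assumed. The theorem also expresses the rank through maxima over polytopes and through the inertia of a pencil. An example with $k=1$ shows that the implication fails for cubic polynomials, even without stationary points. A strict version is proved on relatively compact subdomains.

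We then turn to approximation on compact convex sets with interior points. We prove that the number of quasiconvex functions needed to approximate the ratio by their minimum has exact order $\varepsilon^{-\rho/2}$, where $\rho$ is read from the same pencil. The upper bound involves only $\rho$, the relative accuracy and the ratio between the extreme values of the denominator.

Finally, the rank is computed for particular denominators. For the class in [4] it equals the number of negative eigenvalues of the numerator or that number minus one, and the inequalities of [2, 4] decide between the two cases for every inertia.

## 2 Preliminary Results

For a real symmetric matrix $M$ we write $M[z,z']=z^TMz'$ and $M[z]=z^TMz$. The numbers of its negative and positive eigenvalues are $\nu_-(M)$ and $\nu_+(M)$. For the restriction of the form to a subspace $E$ we write $\nu_\pm(M|E)$. Recall that $\nu_-$ is a lower semicontinuous function of $M$. We begin with a classical formula (see [6]).

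**Lemma 1** *Let $M\in\mathbb R^{m\times m}$ be symmetric and let $h\in\mathbb R^m$, $h\ne0$. The quadratic form $(v,s)\mapsto M[v]+s\,h^Tv$ has $\nu_-(M|h^\perp)+1$ negative and $\nu_+(M|h^\perp)+1$ positive eigenvalues.*

*Proof.* Write $v=\tau e+v'$ with $h^Te=1$ and $v'\in h^\perp$, and put $s'=s+\tau M[e]+2M[e,v']$. In the variables $v',\tau,s'$ the form is $M[v']+\tau s'$. ■

Our main tool is a version for subspaces of Yuan's lemma [18], which corresponds to subspaces of dimension one. Similar statements on common totally isotropic subspaces are due to Amer (see [14]) and, for Hermitian matrices, to Li and Sze [15]. We prove the real semidefinite version that we need. The idea of splitting the pencil into blocks and pairing the scalar ones appears in [15].

**Theorem 1** *Let $M_0,M_1\in\mathbb R^{m\times m}$ be symmetric, let $M_t=(1-t)M_0+tM_1$, and let $0\le r\le m$. If $\nu_-(M_t)\le r$ for all $t\in[0,1]$, then $M_0$ and $M_1$ are positive semidefinite on a common subspace of dimension $m-r$.*

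*Proof.* Suppose first that $M_0,M_1$ are nonsingular and that $M_0^{-1}M_1$ has $m$ distinct complex eigenvalues. Eigenvectors of distinct eigenvalues are orthogonal for both bilinear forms. Hence $\mathbb R^m$ is a direct sum, orthogonal for every $M_t$, of lines and planes. The lines correspond to the real eigenvalues and the planes to the conjugate pairs.

On each plane every nontrivial real combination of $M_0$ and $M_1$ is nondegenerate. These combinations form a connected set which is closed under change of sign, so they are all indefinite. Choose a basis $e,e'$ of the plane with $M_0[e]=M_0[e']=0$. For a suitable real $c$ the form $M_1-cM_0$ is diagonal in this basis, with entries $M_1[e]$ and $M_1[e']$, and one of these must be positive. So each plane contains a nonzero vector at which both forms are nonnegative. Let $m_c$ be the number of planes.

Let $m_+$ be the number of lines on which both forms are positive, and $m_-$ the number on which both are negative. The remaining lines have generators $e_i$, $i\in F$, and $e_j$, $j\in G$, which can be scaled so that
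$$M_t[e_i]=\tau_i-t,\qquad M_t[e_j]=t-\sigma_j,\qquad \tau_i,\sigma_j\in(0,1).$$
Join $i\in F$ to $j\in G$ when $\sigma_j\le\tau_i$. In that case $M_t[e_i+e_j]=\tau_i-\sigma_j\ge0$ for all $t$. Let $h$ be the size of a maximum matching of this bipartite graph. The positive lines, the planes and the matched pairs provide
$$d=m_++m_c+h$$
independent vectors which are mutually orthogonal and nonnegative for both forms. Both forms are positive semidefinite on their span.

By König's theorem there is a set of $h$ vertices which meets every edge. If $i\in F$ and $j\in G$ are outside this set, then $\tau_i<\sigma_j$. Choose $t\in(0,1)$ larger than all such $\tau_i$ and smaller than all such $\sigma_j$. Then $M_t$ is negative on the corresponding $|F|+|G|-h$ lines, so that
$$r\ge\nu_-(M_t)\ge m_-+m_c+|F|+|G|-h=m-d .$$
Hence $d\ge m-r$.

The pairs just considered are dense, since they are defined by the nonvanishing of a polynomial which is nonzero at $(I,\operatorname{diag}(1,\dots,m))$. Given an arbitrary pair and $\delta>0$, choose such a pair $M_0',M_1'$ with $\|M_i'-M_i-\delta I\|\le\delta$ in the spectral norm. Then $M_i'-M_i$ is positive semidefinite, so $\nu_-(M_t')\le r$ on $[0,1]$. The first part gives a subspace $W_\delta$ of dimension $m-r$ for this pair. Along a sequence $\delta\to0$, orthonormal bases of the $W_\delta$ converge, and their limit spans the required subspace. ■

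**Corollary 1** *Let $A,B\in\mathbb R^{m\times m}$ be symmetric and let $J\subset\mathbb R$ be a nonempty interval.*

*i) If $\nu_-(A-\lambda B)\le r\le m$ for all $\lambda\in J$, there is a subspace of dimension $m-r$ on which $A-\lambda B$ is positive semidefinite for all $\lambda$ in the closure of $J$.*

*ii) If $J$ is compact and $\nu_+(A-\lambda B)\ge d$ for all $\lambda\in J$, there is a subspace of dimension $d$ on which $A-\lambda B$ is positive definite for all $\lambda\in J$.*

*Proof.* *i)* Apply Theorem 1 on an increasing sequence of compact intervals with union $J$, and take a limit of the resulting subspaces as above.

*ii)* We may assume $d\ge1$. The $d$-th largest eigenvalue of $A-\lambda B$ is bounded below on $J$ by some $\delta>0$. Apply *i)* to $A-\delta I$ and $B$ with $r=m-d$. ■

The last lemma of this section is needed for functions which attain their supremum.

**Lemma 2** *Let $\nu_-(B|E)\le1$ and let $\Gamma\subset E$ be a nonempty convex cone, open in $E$, on which $B[z]>0$. Then $B$ is positive semidefinite on some linear hyperplane of $E$ disjoint from $\Gamma$.*

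*Proof.* If $\nu_-(B|E)=0$, it suffices to separate $0$ from $\Gamma$. Otherwise $\{z\in E:B[z]<0\}=\Lambda\cup(-\Lambda)$, where $\Lambda$ is a convex cone, open in $E$ and disjoint from $\Gamma$. Some linear functional is positive on $\Gamma$ and negative on $\Lambda$. Its kernel meets none of $\Gamma$, $\Lambda$ and $-\Lambda$. ■

## 3 Generalized Convexity

Let $C\subset\mathbb R^n$ be nonempty, open and convex. We study the functions
$$f(x)=\frac{p(x)}{q(x)},\qquad x\in C, \tag{1}$$
where $p$ and $q$ are polynomials of degree at most two, $q>0$ on $C$, and $f$ is not constant.

Put $\hat x=(x,1)\in\mathbb R^{n+1}$, and let $A,B$ be the symmetric matrices with $p(x)=A[\hat x]$ and $q(x)=B[\hat x]$. We use the notation
$$A_\lambda=A-\lambda B,\qquad \alpha=\inf_Cf,\qquad \beta=\sup_Cf,\qquad T_x=\{v\in\mathbb R^n:\nabla f(x)^Tv=0\},$$
where $\alpha$ and $\beta$ may be infinite. The leading $n\times n$ block of $A_\lambda$ is denoted by $Q_\lambda$. Clearly
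$$A_\lambda[\hat x]=(f(x)-\lambda)\,q(x). \tag{2}$$
For $\lambda=f(x)$ we have $\nabla p(x)-\lambda\nabla q(x)=q(x)\nabla f(x)$, and therefore
$$A_\lambda[s\hat x+(v,0)]=s\,q(x)\nabla f(x)^Tv+Q_\lambda[v]. \tag{3}$$
Taking $s=1$ we get
$$f(x+v)=f(x)+\frac{Q_{f(x)}[v]}{q(x+v)}\qquad\text{if } v\in T_x,\ x+v\in C. \tag{4}$$
For affine $q$ this is the identity on which the proofs in [4] rest. From (3) and Lemma 1 we also obtain, for $\lambda=f(x)$,
$$\nu_\pm(A_\lambda)=\begin{cases}\nu_\pm(Q_\lambda|T_x)+1&\text{if }\nabla f(x)\ne0,\\ \nu_\pm(Q_\lambda|T_x)&\text{if }\nabla f(x)=0.\end{cases} \tag{5}$$

Recall that $f$ is [strictly] pseudoconvex on a convex set $S\subset C$ if, for distinct $x,y\in S$, the inequality $\nabla f(x)^T(y-x)\ge0$ implies $f(y)\ge f(x)$ [$f(y)>f(x)$]. It is [strictly] quasiconvex on $S$ if its values on the open segment between distinct $x,y\in S$ are at most [less than] $\max\{f(x),f(y)\}$. The first property implies the second (see [1]).

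**Definition 1** A *$k$-slicing* of $C$ is a partition of $C$ into the nonempty sets of the form
$$S_c=\{x\in C:\ \ell_i(x)=c_i\,\ell_0(x),\ i=1,\dots,k\},\qquad c\in\mathbb R^k,$$
where $\ell_0,\dots,\ell_k$ are affine functions and $\ell_0>0$ on $C$. The *nonconvexity rank* $\kappa(f,C)$ is the least $k$ such that $f$ is pseudoconvex on every slice $S_c$ of some $k$-slicing.

A Charnes–Cooper transformation [7] with denominator $\ell_0$ makes the slices parallel. The only slice of a $0$-slicing is $C$, so $\kappa(f,C)=0$ means that $f$ is pseudoconvex on $C$.

**Theorem 2** *Let $f$ be as in (1) and let $0\le k\le n$. The following conditions are equivalent:*

*i) $f$ is pseudoconvex on every slice of some $k$-slicing of $C$;*

*ii) each $x\in C$ lies in an affine subspace $L$ of dimension at least $n-k$ such that $f$ is quasiconvex on $C\cap L$;*

*iii) for every polytope $P\subset C$, the maximum of $f$ over $P$ is attained on a face of dimension at most $k$;*

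*iv) $\nu_-(Q_{f(x)}|T_x)\le k$ for all $x\in C$;*

*v) $\nu_-(A_\lambda)\le k+1$ for all $\lambda\in(\alpha,\beta)$ and, if $f$ attains the value $\beta$ on $C$, also $\nu_-(A_\beta)\le k$;*

*vi) there is a subspace $W\subset\mathbb R^{n+1}$ of dimension $n-k$, containing no $\hat x$ with $x\in C$, on which $A_\lambda$ is positive semidefinite for all $\lambda\in(\alpha,\beta)$.*

*When they hold, the slicing can be chosen so that any two points $x,y$ of one slice satisfy*
$$f(y)-f(x)\ \ge\ \frac{\ell_0(y)\,q(x)}{\ell_0(x)\,q(y)}\ \nabla f(x)^T(y-x). \tag{6}$$

*Proof.* Let $\Gamma=\{t\hat x:t>0,\ x\in C\}$. This is an open convex cone on which $B[z]>0$.

*i)⇒ii)* Each slice is the intersection of $C$ with an affine subspace of dimension at least $n-k$.

*ii)⇒iii)* Let $x$ maximize $f$ over $P$, and take the subspace $L$ given by *ii)* at $x$. By quasiconvexity, some vertex $y$ of $P\cap L$ is also a maximizer. Let $F$ be the face of $P$ which has $y$ in its relative interior. If $\dim F>k$, then $F\cap L$ contains a nondegenerate segment centred at $y$. This is impossible for a vertex.

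*iii)⇒iv)* Suppose that $Q_{f(x)}$ is negative definite on a subspace $T\subset T_x$ of dimension $k+1$. Take a $(k+1)$-dimensional simplex in $C\cap(x+T)$ with $x$ in its relative interior. By (4), $x$ is the only maximizer of $f$ over this simplex, contrary to *iii)*.

*iv)⇒v)* Every $\lambda\in(\alpha,\beta)$ is a value of $f$, and $\nabla f$ vanishes wherever $f=\beta$. Both assertions follow from (5).

*v)⇒vi)* By Corollary 1 there is a subspace $W$ of dimension $n-k$ on which $A_\lambda$ is positive semidefinite for all real $\lambda\in[\alpha,\beta]$. If $W\cap\Gamma=\emptyset$ there is nothing more to prove.

Suppose that $\hat x\in W$ for some $x\in C$. By (2), $f(x)\ge\lambda$ for all $\lambda\in(\alpha,\beta)$. Hence $f(x)=\beta$ and $\nabla f(x)=0$, and (4) and (3) show that $A_\beta$ is negative semidefinite. It follows that
$$W\subset\ker A_\beta,\qquad \dim\ker A_\beta=n+1-\nu_-(A_\beta)\ge n-k+1 .$$
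Choose a subspace $E$ of dimension $n-k+1$ with $W\subset E\subset\ker A_\beta$. On $E$ we have $A_\lambda[z]=(\beta-\lambda)B[z]$. So $B$ is positive semidefinite on $W$, and $\nu_-(B|E)\le1$. Lemma 2, applied to $\Gamma\cap E$, gives a hyperplane of $E$ which misses $\Gamma$ and on which $B$ is positive semidefinite. This hyperplane satisfies *vi)*.

*vi)⇒i)* Since $W$ does not meet $\Gamma$, there is a linear functional $\varphi_0$ which vanishes on $W$ and is positive on $\Gamma$. Complete it to a basis $\varphi_0,\dots,\varphi_k$ of the functionals vanishing on $W$, and set $\ell_i(x)=\varphi_i(\hat x)$.

Let $x,y$ belong to one slice, and put $\tau=\ell_0(y)/\ell_0(x)>0$ and $\lambda=f(x)$. Every $\varphi_i$ vanishes at $\hat y-\tau\hat x$, so this vector lies in $W$. By continuity, $A_\lambda$ is positive semidefinite on $W$ even when $\lambda$ equals $\alpha$ or $\beta$. Using (2) and (3) we find
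$$0\le A_\lambda[\hat y-\tau\hat x]=q(y)\,(f(y)-f(x))-\tau\,q(x)\nabla f(x)^T(y-x). \tag{7}$$
This is (6), which implies pseudoconvexity on the slice. ■

When $k=0$, $q$ is affine and $C=\{q>0\}$, conditions *i)*, *ii)* and *iv)* are the first three conditions of [4, Theorem 4]. The next example shows that the passage from unrelated subspaces to a single slicing depends on the degree.

**Example 1** The cubic $g(x)=x_3+x_1^3-3x_1x_2^2$ has no stationary point in $\mathbb R^3$. It is convex on every plane $x_1=c$ with $c\le0$, and it is invariant under the rotation by $2\pi/3$ about the $x_3$-axis. Hence it satisfies *ii)* with $k=1$.

It does not satisfy *i)*. A positive affine function on $\mathbb R^3$ is constant, so *i)* would make $g$ pseudoconvex on all lines of some direction $d$ with $\delta=d_1+id_2\ne0$. With $\zeta=x_1+ix_2$, the first two derivatives of $g$ at $x$ along $d$ are $d_3+3\operatorname{Re}(\zeta^2\delta)$ and $6\operatorname{Re}(\zeta\delta^2)$. The first vanishes on a hyperbola or on two crossing lines, symmetric about $\zeta=0$. This set contains a point where the second is negative, and there $g$ has a strict local maximum along $d$.

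For the strict properties it is the positive inertia that matters.

**Theorem 3** *Let $f$ be as in (1) and let $0\le k\le n$. The following conditions are equivalent:*

*i) every nonempty open convex set $C'$ with compact closure in $C$ has a $k$-slicing on whose slices $f$ is strictly pseudoconvex;*

*ii) each $x\in C$ lies in an affine subspace $L$ of dimension at least $n-k$ such that $f$ is strictly quasiconvex on a convex neighbourhood of $x$ in $L$;*

*iii) for every polytope $P\subset C$, every maximizer of $f$ over $P$ lies on a face of dimension at most $k$;*

*iv) $\nu_+(A_\lambda)\ge n-k$ for all $\lambda\in f(C)$.*

*For $k=0$ they are equivalent to the strict pseudoconvexity of $f$ on $C$, and to its strict quasiconvexity on $C$.*

*Proof.* *i)⇒ii)* Take for $C'$ a small ball around $x$.

*ii)⇒iii)* Suppose that a maximizer $x$ is in the relative interior of a face $F$ with $\dim F>k$. Then $F\cap L$ contains arbitrarily short segments centred at $x$, and this contradicts strict quasiconvexity.

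*iii)⇒iv)* Let $\lambda=f(x)$. In both cases of (5), the number of nonpositive eigenvalues of $Q_\lambda$ on $T_x$ is $n-\nu_+(A_\lambda)$. If it exceeds $k$, then by (4) the point $x$ maximizes $f$ over a $(k+1)$-dimensional simplex having $x$ in its relative interior.

*iv)⇒i)* Apply Corollary 1 *ii)* to $J=f(\operatorname{cl}C')$. We get a subspace $W$ of dimension $n-k$ on which $A_\lambda$ is positive definite for all $\lambda\in J$. Since $A_{f(x)}[\hat x]=0$, it contains no $\hat x$ with $x\in C'$. Construct the slicing as in Theorem 2. For $y\ne x$ the vector $\hat y-\tau\hat x$ is nonzero, so the inequality in (7) is strict.

Any two points of $C$ lie in one set $C'$. Hence for $k=0$ condition *i)* is strict pseudoconvexity on $C$. This implies strict quasiconvexity on $C$, which implies *ii)*. ■

To state Theorem 2 as a formula, define
$$\rho(f,C)=\max_{\alpha<\lambda<\beta}\nu_-(A_\lambda)-1 .$$
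By (2), each of these matrices is indefinite, so $0\le\rho(f,C)\le n-1$.

**Corollary 2** *Let $f$ be as in (1). If $f$ does not attain its supremum on $C$, then $\kappa(f,C)=\rho(f,C)$. Otherwise*
$$\kappa(f,C)=\max\{\rho(f,C),\ \nu_-(A_\beta)\}\le\rho(f,C)+1 .$$

*Proof.* The equalities restate *i)⇔v)* of Theorem 2. The inequality follows from the lower semicontinuity of $\nu_-$. ■

**Remark 1** The rank of $A_\lambda$ is maximal except for at most $n+1$ values of $\lambda$, and the inertia is constant on the intervals which these values determine. So at most $n+2$ inertia computations give $\rho(f,C)$ once $\alpha$ and $\beta$ are known. For a general $C$, finding $\alpha$ and $\beta$ is itself a global optimization problem. In Section 5.1 they are not needed.

## 4 Approximation by quasiconvex functions

A slicing has in general infinitely many slices. We now ask how many quasiconvex pieces are required if a small error is allowed. Let $f$ be as in (1), let $D\subset C$ be compact and convex with nonempty interior, and put
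$$\omega=\max_Df-\min_Df>0,\qquad \gamma=\frac{\max_Dq}{\min_Dq}.$$
Denote by $N_D(\varepsilon)$ the least number of quasiconvex functions $g_1,\dots,g_N:D\to\mathbb R$ such that
$$\Big|f(x)-\min_jg_j(x)\Big|\le\varepsilon\omega\qquad\forall x\in D .$$

For the minimization of a quadratic function with $r$ negative eigenvalues, subdivisions into $O(\varepsilon^{-r/2})$ cells go back to Vavasis [17] (see also [8]). That method can be applied to $p-\lambda q$ for one $\lambda$ at a time. Here all levels must be approximated by the same functions, and the common subspace of Corollary 1 makes this possible. The choice of basis in the next proof is Auerbach's classical maximal determinant argument.

**Lemma 3** *Suppose that $0\le f\le1$ and $1\le q\le\gamma$ on $D$, and that $\nu_-(A_s)\le r$ for all $s\in(0,1)$, where $1\le r\le n+1$. Put $K=6r^{3/2}\gamma$. Then there are positive semidefinite forms $H_s$ and linear maps $u,v_s:\mathbb R^{n+1}\to\mathbb R^r$, $s\in[0,1]$, such that*
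$$A_s[z]=H_s[z]+u(z)^Tv_s(z)$$
*and, for all $x\in D$ and $s,t\in[0,1]$,*
$$\|u(\hat x)\|\le\sqrt r,\qquad \|v_s(\hat x)\|\le K,\qquad \|v_s(\hat x)-v_t(\hat x)\|\le K|s-t| .$$

*Proof.* By Corollary 1, all $A_s$ with $s\in[0,1]$ are positive semidefinite on a subspace $W$ of codimension $r$. The vectors $\hat x$, $x\in D$, span $\mathbb R^{n+1}$. Choose $x_1,\dots,x_r\in D$ so that the images of $\hat x_1,\dots,\hat x_r$ in $\mathbb R^{n+1}/W$ have maximal absolute determinant. Every $z$ can be written uniquely as
$$z=w(z)+\sum_i u_i(z)\hat x_i,\qquad w(z)\in W,$$
and Cramer's rule gives $|u_i(\hat x)|\le1$ on $D$. The required identity holds with
$$H_s[z]=A_s[w(z)],\qquad v_{s,i}(z)=2A_s[\hat x_i,z]-\sum_j u_j(z)A_s[\hat x_i,\hat x_j].$$

Let $M$ be $A_s$ or $B$. The values $M[\hat x]$, $x\in D$, lie in an interval of length $\gamma$ containing $0$. So, if $\xi$ is the midpoint of $x,y\in D$,
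$$|M[\hat x,\hat y]|=\Big|2M[\hat\xi]-\tfrac12\big(M[\hat x]+M[\hat y]\big)\Big|\le2\gamma .$$
Hence $|v_{s,i}(\hat x)|\le2\gamma(2+r)\le6r\gamma$. Since $A_s-A_t=(t-s)B$, the same estimate gives the last inequality. ■

**Theorem 4** *Let $f$ and $D$ be as above and let $\rho=\rho(f,\operatorname{int}D)$. There is $c>0$, depending on $f$ and $D$, such that for all $\varepsilon\in(0,1]$*
$$c\,\varepsilon^{-\rho/2}\ \le\ N_D(\varepsilon)\ \le\ 4(\rho+1)\big(17(\rho+1)^2\big)^{\rho}\ \gamma\,\Big(\frac{\gamma}{\varepsilon}\Big)^{\rho/2}.$$

*Proof.* Replacing $f$ by $(f-\min_Df)/\omega$ and rescaling $p$ and $q$, we may assume $f(D)=[0,1]$ and $1\le q\le\gamma$ on $D$.

*Upper bound.* Apply Lemma 3 with $r=\rho+1$. Put $m=\lceil\gamma\rceil\le2\gamma$ and $\mu=K/\sqrt m$, and define
$$R_s^\pm(x)=\tfrac12\big(\mu\,u(\hat x)\pm\mu^{-1}v_s(\hat x)\big),\qquad \sigma_s(x)=\big(H_s[\hat x]+\|R^+_s(x)\|^2\big)^{1/2}.$$
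The maps $R_s^\pm$ are affine in $x$ and $\sigma_s$ is convex. By (2) and Lemma 3,
$$\|R_s^-(x)\|^2=\sigma_s(x)^2+(s-f(x))\,q(x). \tag{8}$$
Moreover, for $x\in D$ and $|s-t|\le1/m$,
$$\|R^-_s(x)\|\le\frac{3r^2\gamma}{\sqrt m}+\frac{\sqrt m}2\le4r^2\sqrt\gamma,\qquad \|R^-_s(x)-R^-_t(x)\|\le\frac{\sqrt m}2|s-t|\le\frac{\sqrt{|s-t|}}2 . \tag{9}$$

For a unit vector $\theta\in\mathbb R^r$ let
$$D_{\theta,s}=\{x\in D:\ \sigma_s(x)\le\theta^TR_s^-(x)\}.$$
This set is convex, and $f\le s$ on it by (8). Divide $[0,1]$ into $m$ closed intervals of equal length. For each such interval $J=[a,b]$ define
$$g_{\theta,J}(x)=\begin{cases}\sup\big(\{a\}\cup\{s\in J:x\notin D_{\theta,s}\}\big)&\text{if }x\in D_{\theta,b},\\ 1&\text{otherwise.}\end{cases}$$
The set $\{g_{\theta,J}\le t\}$ is empty for $t<a$ and equals $D$ for $t\ge1$. For $a\le t<1$ it is the intersection of $D_{\theta,b}$ with all $D_{\theta,s}$ such that $s\in J$ and $s>t$. So $g_{\theta,J}$ is quasiconvex. Also $f\le g_{\theta,J}\le1$, because $x\notin D_{\theta,s}$ whenever $s<f(x)$.

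Let $\eta=\sqrt{\varepsilon/\gamma}/(8r^2)$, and let $\Theta$ be a maximal set of unit vectors with mutual distances at least $\eta$. Every unit vector is within $\eta$ of $\Theta$. The open balls of radius $\eta/2$ centred at the points of $\Theta$ are disjoint and lie in the shell of radii $1\pm\eta/2$. Comparing volumes,
$$|\Theta|\le2r(1+2/\eta)^{r-1}\le2r\big(17r^2\sqrt{\gamma/\varepsilon}\big)^{\rho}.$$
So the number of functions $g_{\theta,J}$ with $\theta\in\Theta$ is within the stated bound. It remains to find, for each $x\in D$, one of them with $g_{\theta,J}(x)\le t$, where $t=f(x)+\varepsilon$.

If $t\ge1$, any of them will do. Otherwise choose $J=[a,b]$ containing $t$. By (9) there is $\theta\in\Theta$ such that $R^-_t(x)$ is within $4r^2\sqrt\gamma\,\eta=\sqrt\varepsilon/2$ of the ray $\mathbb R_+\theta$. Let $s\in[t,b]$, let $y=R_s^-(x)$, and let $d$ be the distance from $y$ to this ray. Again by (9),
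$$d^2\le\tfrac14\big(\sqrt\varepsilon+\sqrt{s-t}\big)^2\le\tfrac12\,(s-f(x)).$$
Since $q(x)\ge1$ and $s>f(x)$, (8) gives $\|y\|^2>\sigma_s(x)^2+d^2$. In particular $\|y\|>d$. Hence $\theta^Ty>0$ and
$$(\theta^Ty)^2=\|y\|^2-d^2>\sigma_s(x)^2 .$$
Thus $x\in D_{\theta,s}$ for all $s\in[t,b]$, and $g_{\theta,J}(x)\le t$.

*Lower bound.* We use a midpoint argument, familiar from mixed-integer convex representability [19]. We may assume $\rho\ge1$. By lower semicontinuity, the points $x\in\operatorname{int}D$ with $0<f(x)<1$ and $\nu_-(A_{f(x)})=\rho+1$ form a nonempty open set. As $f$ is rational and not constant, this set contains a point $x_0$ with $e=\nabla f(x_0)\ne0$. Put $\lambda=f(x_0)$. By (5), $Q_\lambda$ is negative definite on a subspace $T\subset T_{x_0}$ of dimension $\rho$.

The implicit function theorem gives a ball $U\subset T$ around $0$ and a $C^1$ function $h$ on $U$, with $h(0)=0$ and $\nabla h(0)=0$, such that
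$$x(v)=x_0+v+h(v)e\in D,\qquad f(x(v))=\lambda\qquad\forall v\in U .$$
By shrinking $U$ we make the Lipschitz constant of $h$ so small that, for some $c_1>0$,
$$Q_\lambda[x(v)-x(v')]\le-c_1\|v-v'\|^2\qquad\forall v,v'\in U.$$
The midpoint $\xi$ of $x(v)$ and $x(v')$ satisfies $A_\lambda[\hat\xi]=-\frac14Q_\lambda[x(v)-x(v')]$. By (2),
$$f(\xi)\ge\lambda+\frac{c_1}{4\gamma}\|v-v'\|^2 .$$

Now let $g_1,\dots,g_N$ be as in the definition of $N_D(\varepsilon)$. The sets $U_j=\{v\in U:g_j(x(v))\le\lambda+\varepsilon\}$ cover $U$. If $v,v'\in U_j$, then quasiconvexity gives $f(\xi)\le g_j(\xi)+\varepsilon\le\lambda+2\varepsilon$. So each $U_j$ has diameter at most $(8\gamma\varepsilon/c_1)^{1/2}$, and a comparison of volumes in $T$ yields $N\ge c\,\varepsilon^{-\rho/2}$. ■

**Corollary 3** *Let $f$ be as in (1) and suppose that it does not attain its supremum on $C$. Then the conditions of Theorem 2 are equivalent to each of the following, where $D$ ranges over the compact convex subsets of $C$ with nonempty interior and $\varepsilon\to0$:*

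*vii) $N_D(\varepsilon)=O(\varepsilon^{-k/2})$ for every $D$;*

*viii) $N_D(\varepsilon)=o(\varepsilon^{-(k+1)/2})$ for every $D$.*

*Proof.* Each $\lambda\in(\alpha,\beta)$ is interior to $f(D)$ for some $D$, so $\rho(f,C)=\max_D\rho(f,\operatorname{int}D)$. Now apply Theorem 4 and Corollary 2. ■

**Remark 2** The factor $(\gamma/\varepsilon)^{\rho/2}$ in Theorem 4 cannot be avoided. Let $D$ be the unit ball of $\mathbb R^n$, $n\ge2$, and take $p=1-\|x\|^2$ and $q=p+\delta$ with $0<\delta\le1$. Then $\rho=n-1$ and $\gamma=1+1/\delta$. For $\varepsilon\le1/4$, the midpoint argument shows that two points of the unit sphere at which the same $g_j$ is minimal are at distance at most $4\sqrt{\varepsilon\delta}$. Hence $N_D(\varepsilon)\ge c_n(\gamma/\varepsilon)^{\rho/2}$, where $c_n>0$ depends only on $n$. We do not know whether the further factor $\gamma$ in the upper bound is necessary.

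## 5 Particular cases

For three kinds of denominator the rank can be described more explicitly.

### 5.1 Affine denominator

We first consider the class studied in [2, 4], that is
$$f(x)=\frac{\frac12x^TQx+a^Tx+a_0}{b^Tx+b_0}\quad\text{on}\quad X=\{x\in\mathbb R^n:b^Tx+b_0>0\}, \tag{10}$$
with $Q\ne0$ symmetric and $b\ne0$.

**Theorem 5** *For $f$ in (10) and any point $x_0\in X$,*
$$\kappa(f,X)=\min\{\nu_-(Q),\ \nu_-(\nabla^2f(x_0))\}.$$

*Proof.* For $z\in\mathbb R^{n+1}$ put $t(z)=z_{n+1}$ and $s(z)=(b,b_0)^Tz$. Then $B[z]=s(z)t(z)$ and $\nu_-(A|\ker t)=\nu_-(Q)$. The map
$$v\mapsto z_v=(v,0)-\frac{b^Tv}{q(x_0)}\,\hat x_0$$
is an isomorphism of $\mathbb R^n$ onto $\ker s$. For $x=x_0+v$ we have $\hat x=\frac{q(x)}{q(x_0)}\hat x_0+z_v$, so $f(x)$ is the sum of an affine function and $A[z_v]/q(x)$. Therefore
$$v^T\nabla^2f(x_0)v=\frac{2A[z_v]}{q(x_0)},\qquad \nu_-(\nabla^2f(x_0))=\nu_-(A|\ker s). \tag{11}$$
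Let $j$ be the smaller of $\nu_-(A|\ker t)$ and $\nu_-(A|\ker s)$. One of the two hyperplanes contains a subspace of dimension $n-j$ on which $A$ is positive semidefinite. The form $B$ vanishes on both hyperplanes, and neither contains a vector $\hat x$ with $x\in X$. So *vi)* of Theorem 2 gives $\kappa(f,X)\le j$.

For the opposite inequality it suffices, by *iii)* of Theorem 2, to find a relatively open convex subset of $X$ of dimension $j$ on which $f$ has a unique maximizer. Let $E=\ker s\cap\ker t$ and $\nu=\nu_-(A|E)$, and let $T\subset E$ be a subspace of dimension $\nu$ on which $A$ is negative definite. Then $j$ is $\nu$ or $\nu+1$.

If $j=\nu$, take the points with $\hat x\in\hat x_0+T$. There the denominator is constant and $f$ is a strictly concave quadratic function.

If $j=\nu+1$, there are $z_1\in\ker t$ and $z_2\in\ker s$, both $A$-orthogonal to $T$, with $A[z_1]<0$ and $A[z_2]<0$. By the definition of $\nu$ they are not in $E$, so we may assume $s(z_1)=t(z_2)=1$. Take the points with $\hat x=z_2+\tau z_1+w$, where $\tau>0$ and $w\in T$. There
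$$f(x)=\frac{A[z_2]+A[w]}{\tau}+2A[z_1,z_2]+\tau A[z_1],$$
and the unique maximizer is given by $w=0$ and $\tau=(A[z_2]/A[z_1])^{1/2}$. ■

**Corollary 4** *For $f$ in (10) we have $\kappa(f,X)=\nu_-(Q)-1$ if there are $\bar x,\bar y\in\mathbb R^n$ with $Q\bar x=a$ and $Q\bar y=b$ such that one of the following conditions holds:*

*a) $b^T\bar y=0$, $b^T\bar x=b_0$ and $a^T\bar x\le2a_0$;*

*b) $b^T\bar y<0$ and $(b_0-b^T\bar x)^2\le b^T\bar y\,(a^T\bar x-2a_0)$.*

*In all other cases $\kappa(f,X)=\nu_-(Q)$.*

*Proof.* By (11) and Lemma 1, $\nu_-(\nabla^2f(x_0))=\nu_-(M)-1$, where
$$M=\begin{pmatrix}Q&a&b\\a^T&2a_0&b_0\\b^T&b_0&0\end{pmatrix}.$$
Since $\nu_-(M)\ge\nu_-(Q)$, Theorem 5 shows that the rank is $\nu_-(Q)-1$ if $\nu_-(M)=\nu_-(Q)$, and $\nu_-(Q)$ otherwise.

Suppose that $a$ or $b$ is not in the range of $Q$. Then there is $e\in\ker Q$ such that $z=(e,0,0)$ satisfies $M[z]=0$ and $Mz\ne0$. Let $T\subset\mathbb R^n\times\{(0,0)\}$ be a subspace of dimension $\nu_-(Q)$ on which $M$ is negative definite. Its $M$-orthogonal complement contains the isotropic vector $z$, which is not in the kernel of the restricted form. So $M$ is indefinite on that complement, and $\nu_-(M)>\nu_-(Q)$.

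If $Q\bar x=a$ and $Q\bar y=b$, then $M$ is congruent to the direct sum of $Q$ and
$$\begin{pmatrix}2a_0-a^T\bar x&b_0-b^T\bar x\\b_0-b^T\bar x&-b^T\bar y\end{pmatrix}.$$
This matrix is positive semidefinite exactly when *a)* or *b)* holds. ■

The case $\kappa(f,X)=0$ of Corollary 4 is [4, Corollary 3 i)]. The following example shows that $\ell_0$ cannot always be taken constant in Theorem 2.

**Example 2** Let $f(x)=(1-x_1^2-x_2^2)/x_2$ on $x_2>0$. Here $\nu_-(Q)=2$ and *b)* holds, so the rank is $1$. Indeed, on each ray $x_1=cx_2$ the function equals $1/x_2-(1+c^2)x_2$, which is convex. No family of parallel lines can replace the rays. On horizontal lines $f$ is a concave parabola, and on the line $x_1=2+cx_2$ it equals $-3/x_2-4c-(1+c^2)x_2$, which has a strict maximum.

**Remark 3** The function $x_1^2/x_2$ on $x_2>0$ satisfies condition *ii-b)* of [4, Corollary 3], but it vanishes on a halfline. That condition is therefore not sufficient for strict pseudoconvexity. Theorem 3 gives the correct answer, since $0\in f(X)$ and $\nu_+(A_0)=1<2$.

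### 5.2 Positive definite denominator

Suppose now that $B$ is positive definite, so that $f$ is a generalized Rayleigh quotient. Let $\lambda_1\le\dots\le\lambda_{n+1}$ be the eigenvalues of $B^{-1}A$. The role of $\lambda_2$ in the quasiconvexity of Rayleigh quotients appears in [10, 11]. The higher eigenvalues govern the higher ranks.

**Corollary 5** *Let $f$ be as in (1) with $B$ positive definite, and let $0\le k\le n-1$. Then $\kappa(f,C)\le k$ if and only if $f<\lambda_{k+2}$ on $C$ or $\lambda_{k+1}=\lambda_{n+1}$.*

*Proof.* We have $\nu_-(A_\lambda)=\#\{i:\lambda_i<\lambda\}$ and $\beta\le\lambda_{n+1}$. If $\beta$ is not attained, *v)* of Theorem 2 says that $\beta\le\lambda_{k+2}$, that is, $f<\lambda_{k+2}$ on $C$. This holds in particular when $\lambda_{k+1}=\lambda_{n+1}$.

If $\beta$ is attained, then $A_\beta$ is negative semidefinite by (3) and (4), so $\beta=\lambda_{n+1}$. The inequality $f<\lambda_{k+2}$ then fails at some point, and *v)* reduces to $\lambda_{k+1}=\lambda_{n+1}$. ■

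### 5.3 Constant denominator

For quadratic functions we obtain an extension to every rank of the classical description of their domains of pseudoconvexity (see [1, 9]).

**Corollary 6** *Let $f(x)=\frac12x^TQx+a^Tx+a_0$ be nonconstant and let $C$ be nonempty, open and convex. If $f$ has a stationary point $x^*\in\mathbb R^n$ and $f<f(x^*)$ on $C$, then $\kappa(f,C)=\nu_-(Q)-1$. Otherwise $\kappa(f,C)=\nu_-(Q)$.*

*Proof.* Suppose that $f$ has no stationary point. Then $\beta$ is not attained and $a$ is not in the range of $Q$. The argument used in Corollary 4 gives $\nu_-(A_\lambda)>\nu_-(Q)$, hence $\nu_-(A_\lambda)=\nu_-(Q)+1$ for every $\lambda$.

Suppose that $x^*$ is stationary. Then $A_\lambda$ is congruent to the direct sum of $Q$ and the scalar $f(x^*)-\lambda$, and $\beta$ can be attained only if it equals $f(x^*)$. In both cases the conclusion follows from Corollary 2. ■
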